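# Learning under Non-Atomic Distributions: Vidyasagar's Problem without Martin's Axiom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary classification when the data distribution is only assumed to have no atoms. Working in ZFC, we characterize uniform convergence and consistent learnability for Borel-parametrized classes, and learnability by measurable rules for arbitrary classes. Unlike in the distribution-free theory, the three properties are governed by different dimensions. We also determine the worst-case rate of uniform convergence up to universal constants. We then show that the known criterion for learnability, established by Pestov under Martin's Axiom, is not provable in ZFC even for Borel-parametrized classes: whether the graphs of real polynomials and their complements can be learned is independent of ZFC. Finally, we show that Pestov's conjecture that every learnable class has a core of finite VC dimension is independent as well.

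## 1. Introduction and Background

The usual proof that a class of large VC dimension is hard to learn puts all of the probability mass on a finite shattered set. Data obtained from continuous measurements do not behave this way, since no point is ever observed twice. It is therefore natural to ask what becomes of the theory when the distribution is known to be non-atomic, and nothing else is known about it. Finite VC dimension is no longer necessary: the class of all finite sets is learned by always predicting $0$. Vidyasagar (1997, Problem 12.8) asked for a combinatorial condition to take its place.

The best available answer is due to Pestov (2013), who replaces shattered points by uncountable clusters. Assuming Martin's Axiom, he proved that a class is learnable under non-atomic distributions if and only if the resulting dimension is finite. His learning rule is built from a well-ordering of the class, and his criterion does not in general govern uniform convergence or empirical risk minimization. Among the questions he left open are the following three.

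- Which classes enjoy uniform convergence over the family of all non-atomic distributions?
- Does the characterization of learnability hold without Martin's Axiom, for classes satisfying the standard regularity condition of being image admissible Souslin?
- Is a class learnable precisely when it has a *core* of finite VC dimension, so that it becomes a VC class after a negligible change to each concept?

We answer all three. Our answer to the second also shows that Pestov's criterion fails for measurable learning rules. We therefore return to Vidyasagar's problem, and solve it both for consistent rules and for measurable, possibly improper, rules.

### 1.1 Background

In the distribution-free setting, finite VC dimension is equivalent to uniform convergence, to the success of every consistent rule, and to learnability (Vapnik and Chervonenkis, 1971; Blumer et al., 1989). These results require some regularity of the class. Under the Continuum Hypothesis, Durst and Dudley (1980) found a class of VC dimension one for which uniform convergence fails under every non-atomic distribution. Recently, de Arruda Campos et al. (2026) constructed in ZFC a class of Borel sets of VC dimension one on which a consistent rule fails.

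At the other extreme, Talagrand (1996) characterized uniform convergence under a single non-atomic distribution. It fails exactly when there is a *witness of irregularity*: a set of positive measure, almost all of whose finite tuples are shattered.

The family of all non-atomic distributions lies between these settings. For *universally separable* classes, in which every concept is a pointwise limit of a sequence from a fixed countable subclass, Pestov (2013) proved in ZFC that the three classical properties remain equivalent. He also observed that they come apart for other simple classes. He suggested that uniform convergence would require a new notion of shattering, intermediate between Talagrand's and his own.

Independence from ZFC has previously been established for the problem of estimating the maximum (Ben-David et al., 2019), and for deterministic proper learning from positive examples (Ben-David et al., 2026). Our example concerns ordinary classification from labeled examples, for an explicit class of subsets of the plane.

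Several of our tools come from earlier work. The passage from positive measure to products of perfect sets goes back to Eggleston (1954) and Mycielski (1967). The first order at which the probability of shattering vanishes was used as a complexity measure by Hanneke (2012), for shrinking balls around a target under a fixed distribution. Functions that name a forbidden pattern appear in universal learning (Bousquet et al., 2021) and in computable learning (Sterkenburg, 2022; Delle Rose et al., 2023). Further sources are credited where they are used.

### 1.2 Summary of Contributions

- We introduce the *transversal dimension* and prove that it characterizes uniform convergence. Together with Pestov's dimension, it determines the rate of convergence with no logarithmic gap.
- We identify the one obstruction, beyond infinite Pestov dimension, to the success of all consistent rules.
- We characterize learnability by measurable rules, with sample complexity bounds whose dependence on the dimension is sharp at both ends.
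- We prove that no measurable rule learns the class of polynomial graphs and their complements, although its Pestov dimension is three. Whether any rule learns it is independent of ZFC.
- We prove that the core conjecture is true under the Continuum Hypothesis and false when $2^{\aleph_0}>\aleph_\omega$.

### 1.3 Outline of the Paper

Section 2 fixes notation and introduces three running examples. Sections 3, 4 and 5 treat uniform convergence, consistent rules and measurable rules, respectively. Section 6 contains the independence results, and Section 7 lists open problems. The longer proofs are in the appendices.

## 2. Definitions and Notation

The instance space $\mathcal X$ is an uncountable Polish space, and $\mathcal P_{\rm na}$ is the set of non-atomic Borel probability measures on it. A *concept* is a Borel subset of $\mathcal X$, identified with its indicator function. A *class* $\mathcal C$ is a nonempty set of concepts. We write $[k]=\{1,\dots,k\}$, and $f(x)=(f(x_1),\dots,f(x_k))$ for $x\in\mathcal X^k$. The class *shatters* $x$ if $\{f(x):f\in\mathcal C\}=\{0,1\}^k$.

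We call $\mathcal C$ a *Souslin class* if $\mathcal C=\{f_t:t\in T\}$, where $T$ is Polish and $(t,u)\mapsto f_t(u)$ is Borel. This is the image admissible Souslin condition of Dudley (1999). For such a class, the events below of the form "there exist concepts such that…" are analytic, and hence universally measurable. We use standard facts of descriptive set theory as presented by Kechris (1995). Independence statements assume that ZFC is consistent.

A sample $x=(x_1,\dots,x_n)$ has law $\mu^n$ and empirical measure $\hat\mu_n$. A *rule* $L$ is any map from finite labeled samples to subsets of $\mathcal X$. It *learns* $\mathcal C$ if, for every $\varepsilon>0$,
$$\sup_{\mu\in\mathcal P_{\rm na}}\ \sup_{f\in\mathcal C}\ \mathbb P\Big(\mu\big(L(x,f(x))\triangle f\big)>\varepsilon\Big)\to0\qquad(n\to\infty),$$
with outer measures where necessary. The rule is *measurable* if, for each sample size, $(S,u)\mapsto L(S)(u)$ is universally measurable.

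**Definition 1.** We consider four properties of a class $\mathcal C$.

1. It has *uniform convergence* if
$$R_n(\mathcal C):=\sup_{\mu\in\mathcal P_{\rm na}}\mathbb E\sup_{f\in\mathcal C}|\hat\mu_n(f)-\mu(f)|\to0 .$$
2. It is *consistently learnable* if, for every $\varepsilon>0$,
$$\sup_{\mu\in\mathcal P_{\rm na}}\sup_{f\in\mathcal C}\mathbb P\big(\exists g\in\mathcal C:\ g(x)=f(x),\ \mu(g\triangle f)>\varepsilon\big)\to0 .$$
3. It is *measurably learnable* if some measurable rule learns it.
4. It is *learnable in Pestov's sense* if it is learned by a rule with values in $\mathcal C$ whose error, for each fixed $f$ and $\mu$, is a $\mu^n$-measurable function of the sample.

For a Souslin class, the Jankov–von Neumann selection theorem provides a measurable rule that returns a consistent concept. Thus the first property implies the second, and the second implies the other two.

**Definition 2** (Pestov, 2013). The *cluster dimension* $d_c$, or VC dimension modulo countable sets, is the supremum of those $k$ for which there are uncountable sets $A_1,\dots,A_k$ such that, for each $y\in\{0,1\}^k$, some concept is identically $y_i$ on $A_i$ for every $i$.

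Here and below, the supremum of the empty set is $0$.

**Theorem 3** (Pestov, 2013, Theorem 1.1). *Under Martin's Axiom, a class is learnable in Pestov's sense if and only if $d_c<\infty$.*

Our dimensions are all based on the following notion of smallness.

**Definition 4.** A *box* in $\mathcal X^k$ is a product $A_1\times\dots\times A_k$ of pairwise disjoint uncountable Borel sets, called its *sides*. Its elements are called *transversals*. A subset of $\mathcal X^k$ is *thin* if it contains no box.

**Lemma 5.** *For a universally measurable $E\subseteq\mathcal X^k$, the following are equivalent:*

*(a) $E$ is thin;*

*(b) $\mu^k(E)=0$ for all $\mu\in\mathcal P_{\rm na}$;*

*(c) $(\mu_1\times\dots\times\mu_k)(E)=0$ for all $\mu_1,\dots,\mu_k\in\mathcal P_{\rm na}$.*

This is essentially classical, and is proved in Appendix A. Every uncountable Borel set carries a non-atomic probability measure. A *box distribution* for a given box is a measure $\frac1k\sum_i\mu_i$, where $\mu_i\in\mathcal P_{\rm na}$ is concentrated on the $i$th side.

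### 2.1 Motivating Examples

Three examples show the distinctions we need to draw.

**Example 1.** Let $\mathcal C$ consist of the finite subsets of $[0,1]$.

Any two concepts agree almost everywhere, so the class is consistently learnable. However, the sample is itself a concept, so $R_n=1$. Here $d_c=0$.

**Example 2** (Pestov, 2013). Let $\mathcal C$ consist of the finite and cofinite subsets of $[0,1]$.

When the target is $[0,1]$, a consistent rule may return the sample, and so have error one. Still, predicting the first observed label everywhere has error zero almost surely. Here $d_c=1$.

**Example 3.** Let $\mathcal C_{\rm poly}$ consist of the graphs in $\mathbb R^2$ of real polynomials in one variable, together with their complements.

This is a Souslin class with $d_c=3$. Three horizontal lines are shattered as clusters. If four clusters were shattered, the pattern $1100$ would force two of them into one graph. A concept separating these two would give a second graph containing exactly one of them. This is impossible, because distinct graphs have finite intersection. Despite its small cluster dimension, we will see that this class is much harder to learn than the other two.

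## 3. Uniform Convergence

In the definition of $d_c$, one concept must realize a pattern on entire clusters. Uniform convergence can fail for a weaker reason, as in Example 1, because the concept may be chosen after the points are seen. This suggests exchanging the order of the quantifiers.

**Definition 6.** The *transversal dimension* $d_t$ is the supremum of those $k$ for which there is a box in $\mathcal X^k$ all of whose transversals are shattered.

We have $d_c\le d_t\le\mathrm{VC}(\mathcal C)$. By Lemma 5, for a Souslin class, $d_t+1$ is the first order at which the probability of shattering is zero under every non-atomic distribution.

**Theorem 7.** *There are universal constants $c,K>0$ such that, for every Souslin class and every $n\ge2$,*
$$c\min\left\{1,\ \sqrt{\frac{(d_c-1)_+}{n}}+\frac{(d_t-1)_+}{n}\right\}\ \le\ R_n(\mathcal C)\ \le\ K\sqrt{\frac{d_c+1}{n}}+\frac{2d_t}{n}.$$

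The proof is in Appendix B. The two terms have different sources. A countable dense subclass behaves like an ordinary VC class of dimension $d_c$, which gives the square-root term. Every other concept is arbitrarily close to this subclass in measure, but may differ from its approximations on the sample. We show that, almost surely, two sufficiently close concepts differ on at most $2d_t$ sample points.

**Corollary 8.** *A Souslin class has uniform convergence if and only if $d_t<\infty$. If $d_c\ge2$, then up to universal constant factors,*
$$R_n(\mathcal C)\asymp\min\big\{1,\ \sqrt{d_c/n}+d_t/n\big\}.$$

*Proof.* Both statements follow from Theorem 7, using $d_c\le d_t$ and $R_n\le1$. ∎

This answers Pestov's first question. The linear term can dominate: the sets with at most $m$ points have $d_c=0$, $d_t=m$, and $R_n=\min\{1,m/n\}$.

The condition also differs from Talagrand's. On the disjoint union of the spaces $[k]\times[0,1]$, consider the sets that lie in one component and contain at most one point of each of its $k$ intervals. This class has $d_t=\infty$. Yet convergence holds under each fixed non-atomic distribution, since finitely many components carry almost all of its mass.

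## 4. Learning by Consistent Rules

Example 1 shows that a class can shatter its samples without harming a consistent rule. In Example 2 the harm comes from concepts that agree with the target on the sample and nowhere else. We define a dimension that measures this extreme behavior.

**Definition 9.** The *overfitting dimension* $d_o$ is the supremum of those $k$ for which there are $f\in\mathcal C$ and a box $A_1\times\dots\times A_k$ such that every transversal $x$ has a concept $g\in\mathcal C$ with
$$\{u\in A_1\cup\dots\cup A_k:\ g(u)=f(u)\}=\{x_1,\dots,x_k\}.$$

**Theorem 10.** *A Souslin class is consistently learnable if and only if $d_c<\infty$ and $d_o<\infty$.*

In particular, when $d_c$ is finite, a failure of consistent learning at any accuracy implies that, for suitable targets and distributions, a consistent concept can have error one.

The proof is in Appendix C. A bad consistent concept is approximated by members of a countable subclass, and these must disagree with the target at many sample points. A partition theorem of Blass (1981) makes the behavior near each such point uniform on a smaller box. At all but $d_c$ of these points, the agreement with the target must then be isolated.

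## 5. Learning by Measurable Rules

A class has VC dimension less than $k$ when every $k$-tuple has a forbidden pattern. Under non-atomic distributions, it suffices for each concept to avoid the forbidden patterns outside a thin set. This thin set may depend on the concept.

**Definition 11.** A *witness of order $k$* is a universally measurable map $w:\mathcal X^k\to\{0,1\}^k$ such that $\{x:f(x)=w(x)\}$ is thin for every $f\in\mathcal C$. The *witness dimension* $d_w$ is the supremum of those $k$ for which there is no witness of order $k$.

Appending zeros turns a witness of one order into a witness of any larger order. In Example 2, the constant map $(0,1)$ is a witness of order two, although every pair of distinct points is shattered.

**Theorem 12.** *An arbitrary class is measurably learnable if and only if $d_w<\infty$. More precisely:*

*(a) If $d_w<\infty$, there is a measurable rule such that, for all $f\in\mathcal C$, $\mu\in\mathcal P_{\rm na}$, $n\ge2$ and $\delta\in(0,1)$, with probability at least $1-\delta$ its error is at most*
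$$\frac{6d_w+8\ln(1/\delta)}{\lfloor n/2\rfloor}.$$

*(b) If a measurable rule given $n$ examples has error at most $1/8$ with probability at least $7/8$, for all $f\in\mathcal C$ and $\mu\in\mathcal P_{\rm na}$, then $d_w\le n(n+1)$.*

The proof, in Appendix D, also applies when rules and witnesses are both required to be Borel. The dimensions are related as follows.

**Proposition 13.** *For a Souslin class, $d_c\le d_w\le d_t$ and $d_o\le d_t$.*

*Proof.* Any $k$ shattered clusters can be taken to form a box (Lemma 18). A universally measurable $w$ takes some value $y$ on a subset of this box of positive product measure. The concept realizing $y$ on the clusters shows, by Lemma 5, that $w$ is not a witness. Hence $d_c\le d_w$.

For $k=d_t+1<\infty$, let $w(x)$ be the first pattern not realized on $x$, or the zero pattern if $x$ is shattered. Then $f(x)=w(x)$ only on shattered tuples, which form a thin set. Hence $d_w\le d_t$.

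Finally, take a box as in Definition 9, a transversal $x$, and $J\subseteq[k]$. Choose a transversal $x'$ that agrees with $x$ exactly on $J$. Its concept agrees with $f$ at $x_i$ exactly when $i\in J$. Thus $x$ is shattered, and $d_o\le d_t$. ∎

At constant accuracy, Theorem 12 places the sample complexity between the orders $\sqrt{d_w}$ and $d_w$. The upper end is attained by the unions of the cells of a partition into $k$ uncountable Borel sets, by the usual lower bound. The lower end is attained too, because two points from the same side of a box can reveal much more than one.

**Proposition 14.** *For each $k$ there is a Souslin class with $d_w\ge k$ that a Borel rule learns to error $1/8$, with probability $7/8$, from $O(\sqrt k)$ examples.*

## 6. The Role of Set Theory

The theorems of Sections 3–5 hold in ZFC. We now show that Pestov's other two questions lead to statements that ZFC does not decide. The proofs are in Appendix E.

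### 6.1 A Negative Result

Let $\mathrm{non}(\mathcal N)$ be the least cardinality of a set of reals that is not Lebesgue null. Let $\mathrm{cov}(\mathcal N)$ be the least number of null sets that cover the reals. The inequality $\mathrm{non}(\mathcal N)<\mathrm{cov}(\mathcal N)$ is consistent with ZFC, since it holds in the random real model (Bartoszyński and Judah, 1995).

**Theorem 15.** *No measurable rule learns $\mathcal C_{\rm poly}$. If $\mathrm{non}(\mathcal N)<\mathrm{cov}(\mathcal N)$, then no rule of any kind learns it.*

The idea is that a bounded number of points from a random curve of high degree look like independent points in the plane. When the positive examples come from one such curve and the negative examples from another, the learner cannot tell which label to give the rest of the plane. A successful rule would violate a form of Fubini's theorem that holds under the stated inequality.

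Under Martin's Axiom, Theorem 3 shows that $\mathcal C_{\rm poly}$ is learnable. Its learnability is therefore independent of ZFC, and Theorem 3 is not provable in ZFC even for Souslin classes. This answers Pestov's second question.

We can now summarize the running examples. The last row uses Theorems 10, 12 and 15.

| Class | $d_c$ | $d_w$ | $d_o$ | $d_t$ |
|---|---|---|---|---|
| Finite sets | $0$ | $0$ | $0$ | $\infty$ |
| Finite and cofinite sets | $1$ | $1$ | $\infty$ | $\infty$ |
| $\mathcal C_{\rm poly}$ | $3$ | $\infty$ | $\infty$ | $\infty$ |

### 6.2 The Core Conjecture

A *core* of $\mathcal C$ is a class $\mathcal H$ such that each concept of $\mathcal C$ differs from some member of $\mathcal H$ on a countable set. For instance, $\{\emptyset,[0,1]\}$ is a core in Example 2. The core conjecture asserts that a class is learnable in Pestov's sense if and only if it has a core of finite VC dimension.

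**Example 4.** Let $Q_k$ be the cube $[0,1]^{2^k}$, with coordinates indexed by the subsets of $[k]$. Let $\mathcal X$ be the disjoint union of the spaces $[k]\times Q_k$. For each line $\ell$ in $Q_k$ parallel to the axis indexed by $J\subseteq[k]$, put $f_\ell=J\times\ell$. Let $\mathcal C_{\rm line}$ be the Souslin class of all these concepts.

**Theorem 16.**

*(a) Under the Continuum Hypothesis, every class has a core of VC dimension at most $d_c$, and the core conjecture is true.*

*(b) The class $\mathcal C_{\rm line}$ has $d_t\le2$, and so has all four properties of Definition 1. It has a core of finite VC dimension if and only if $2^{\aleph_0}<\aleph_\omega$.*

Both the Continuum Hypothesis and $2^{\aleph_0}>\aleph_\omega$ are consistent with ZFC. The core conjecture is therefore independent, which answers the third question. As we note after the proof, it remains independent if a concept may differ from its representative on any universally null set.

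## 7. Open Problems

- The rule in Theorem 12 may be improper. Is every Souslin class with $d_w<\infty$ learned by a measurable rule with values in the class?
- Theorem 10 is qualitative. What is the optimal bound on the error of the worst consistent concept in terms of $d_c$ and $d_o$?
- By Proposition 14, $d_w$ determines the sample complexity of measurable learning only up to a square. Is there a refinement that determines it up to a constant factor?
- Can the core conjecture hold when $\aleph_1<2^{\aleph_0}<\aleph_\omega$?

## Appendix A. Proofs Related to Section 2: Boxes and Clusters

We need the following form of the theorems of Eggleston (1954) and Mycielski (1967).

**Lemma 17.** *Let $\mu\in\mathcal P_{\rm na}$. Suppose $E\subseteq\mathcal X^k$ is $\mu^k$-measurable with positive measure, and $Z\subseteq\mathcal X^l$ is $\mu^l$-null. Then $E$ contains a box of Cantor sets $A_1\times\dots\times A_k$ such that no $l$-tuple of distinct points of $\bigcup_iA_i$ lies in $Z$.*

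*Proof.* Fix a complete metric, and let $T_j=[k]\times\{0,1\}^j$. At level $j$ we construct open sets $U_s$, $s\in T_j$, of diameter at most $2^{-j}$ and with disjoint closures. We also construct a compact set $F_j\subseteq\prod_{s\in T_j}U_s$ of positive product measure. We require the following.

1. $F_0\subseteq E$, and $\overline U_{s0}\cup\overline U_{s1}\subseteq U_s$ for each $s$.
2. No $l$ distinct coordinates of a point of $F_j$, in any order, form a tuple in $Z$.
3. If $x\in F_{j+1}$ and we keep one of $x_{s0},x_{s1}$ for each $s\in T_j$, the result lies in $F_j$.

Suppose a Borel set $F$ of pairs $(u,z)$, with $u\in\mathcal X$, has positive product measure. Then so does $\{(u,u',z):(u,z),(u',z)\in F\}$, since its measure is the integral over $z$ of the squared measure of the section. Doubling each coordinate of $F_j$ in turn therefore gives a set of positive measure satisfying (3).

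Remove from it the null set of points that violate (2) or have two equal coordinates. By second countability, the remainder is covered by countably many products of open sets with the required diameters, disjointness and inclusions. One such product meets the remainder in positive measure, and inner regularity gives $F_{j+1}$. Starting from $E$, the same removal and covering give $F_0$.

Put $A_i=\bigcap_j\bigcup_{s\in\{i\}\times\{0,1\}^j}\overline U_s$. These are disjoint Cantor sets. Fix $j$, and choose $a_s\in U_s\cap\bigcup_iA_i$ for each $s\in T_j$. For $j'>j$, take any point of $F_{j'}$ and keep the coordinates whose open sets contain the points $a_s$. By (3), this gives a point of $F_j$ within $2^{-j'}$ of $(a_s)$ in each coordinate. Since $F_j$ is closed, $(a_s)\in F_j$.

The case $j=0$ shows that the box lies in $E$. Any $l$ distinct points of $\bigcup_iA_i$ lie in distinct sets $U_s$ at some level, so (2) gives the other claim. ∎

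*Proof of Lemma 5.* Lemma 17 shows that (a) implies (b). If $\mu$ is the average of $\mu_1,\dots,\mu_k$, then $\mu_1\times\dots\times\mu_k\le k^k\mu^k$, so (b) implies (c). Placing a non-atomic measure on each side of a box shows that (c) implies (a). ∎

The next lemma is due to Pestov (2013).

**Lemma 18.** *The clusters in Definition 2 may be taken to be the sides of a box. Moreover, every countable $\mathcal C_0\subseteq\mathcal C$ has VC dimension at most $d_c$ outside some countable set $N$.*

*Proof.* If $f_y$ realizes the pattern $y$, replace $A_i$ by the larger set $\{u:f_y(u)=y_i\text{ for all }y\}$. These sets are Borel and disjoint.

For the second claim, let $N$ be the union of the countable members of the Boolean algebra generated by $\mathcal C_0$. If $k$ points outside $N$ are shattered by concepts $f_y\in\mathcal C_0$, the sets just described belong to this algebra and are not contained in $N$. They are thus uncountable, so $k\le d_c$. ∎

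We also use Dudley's bound (see Vershynin, 2018, Theorem 8.3.23). If a countable class $\mathcal C_0$ has VC dimension at most $v$ on a set of full $\mu$-measure, then
$$\mathbb E\sup_{f\in\mathcal C_0}|\hat\mu_n(f)-\mu(f)|\le K\sqrt{(v+1)/n}. \tag{1}$$

## Appendix B. Proofs Related to Section 3: Uniform Convergence

**Lemma 19.** *Let $\mathcal C$ be a Souslin class with $d=d_t<\infty$, and let $\mu\in\mathcal P_{\rm na}$. For almost every sample of size $n$, there is $r>0$ such that any $f,g\in\mathcal C$ with $\mu(f\triangle g)\le r$ differ on at most $2d$ sample points.*

*Proof.* Put $m=2d+1$ and $\mathcal D=\{f\triangle g:f,g\in\mathcal C\}$. Let $B_r\subseteq\mathcal X^m$ be the analytic set of tuples contained in some $h\in\mathcal D$ with $\mu(h)\le r$. These sets decrease as $r\downarrow0$. It suffices to show that $q:=\lim_{r\downarrow0}\mu^m(B_r)$ is zero, and then to consider the finitely many $m$-element subsets of the sample.

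Draw $M\ge m$ independent points. By Lemma 5, almost surely no $d+1$ of them are shattered. By Sauer's lemma, $\mathcal C$ then has at most $(M+1)^d$ traces on these points. Hence $\mathcal D$ has at most $(M+1)^{2d}$ traces.

Fix $I\subseteq[M]$ with $|I|=m$. If the points indexed by $I$ form a tuple in $B_r$, then some $h\in\mathcal D$ of measure at most $r$ contains them. The remaining points all miss this $h$ with probability at least $1-Mr$. By Fubini's theorem, $I$ is a trace of $\mathcal D$ with probability at least $\mu^m(B_r)(1-Mr)$. Summing over $I$ and letting $r\downarrow0$ gives
$$\binom Mm q\le(M+1)^{2d}.$$
Since $m>2d$, letting $M\to\infty$ shows that $q=0$. ∎

*Proof of Theorem 7.* For the upper bound, assume $d_t<\infty$ and fix $\mu\in\mathcal P_{\rm na}$. Let $\mathcal C_0$ be a countable $L^1(\mu)$-dense subclass of $\mathcal C$. For $f\in\mathcal C$ and $g\in\mathcal C_0$,
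$$|\hat\mu_n(f)-\mu(f)|\le|\hat\mu_n(g)-\mu(g)|+\hat\mu_n(f\triangle g)+\mu(f\triangle g).$$
Letting $g$ approach $f$, Lemma 19 gives, almost surely,
$$\sup_{f\in\mathcal C}|\hat\mu_n(f)-\mu(f)|\le\sup_{g\in\mathcal C_0}|\hat\mu_n(g)-\mu(g)|+\frac{2d_t}n .$$
Lemma 18 and (1) complete the upper bound.

For the lower bound, let $\mu$ be a box distribution on sides $A_1,\dots,A_k$, where $2\le k\le n$. For each $I\subseteq[n]$, Jensen's inequality gives $\mathbb E\sup_f|\sum_{i\in I}(f(x_i)-\mu(f))|\le nR_n$. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. Splitting the sample according to sign, we obtain
$$2nR_n\ge\mathbb E\sup_{f\in\mathcal C}\sum_{i=1}^n\sigma_i\big(f(x_i)-\mu(f)\big). \tag{2}$$

We treat two cases together.

- If the sides are shattered clusters, let $I_j=\{i:x_i\in A_j\}$.
- If all transversals are shattered, let $I_j$ contain only the least $i$ with $x_i\in A_j$, and be empty if there is none.

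In either case, any assignment of constant labels to the groups $I_j$ is realized by a concept.

By Jensen's inequality, dropping the terms outside the groups can only decrease the right side of (2). Put $s_j=\sum_{i\in I_j}\sigma_i$. For a concept $f$ that is $1$ on the groups with $s_j>0$ and $0$ on the others, the remaining sum is
$$(1-\mu(f))\sum_js_j^++\mu(f)\sum_js_j^-\ \ge\ \sum_{j\le k/2}\min\{s_{2j-1}^+,s_{2j}^-\}.$$
Consequently $2nR_n\ge\lfloor k/2\rfloor\,\mathbb E\min\{s_1^+,s_2^-\}$.

The number of the first $\lfloor n/2\rfloor$ points in $A_1$ is binomial with mean $a\ge n/(3k)\ge1/3$. By the Paley–Zygmund inequality, it is at least $a/2$ with probability at least $a^2/(4(a^2+a))\ge1/16$. The same holds, independently, for the last $\lfloor n/2\rfloor$ points and $A_2$. Thus $|I_1|,|I_2|\ge b$ with probability at least $2^{-8}$, where $b=n/(6k)$ in the first case and $b=1$ in the second.

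A sum of $r\ge1$ signs has fourth moment at most $3r^2$. By Paley–Zygmund and symmetry, it is at least $\sqrt{r/2}$ with probability at least $1/24$. Since $s_1$ and $s_2$ are independent given the sample, we obtain $nR_n\ge c'k\sqrt b$ for a universal $c'>0$.

If $d_c\ge2$, apply this in the first case with $k=\min\{d_c,n\}$. If $d_t\ge2$, apply it in the second case with $k=\min\{d_t,n\}$. The larger of the two bounds gives the result. ∎

## Appendix C. Proofs Related to Section 4: Consistent Rules

For points $z_1<\dots<z_m$ of $\{0,1\}^{\mathbb N}$ in lexicographic order, let $\Delta_j$ be the first position at which $z_j$ and $z_{j+1}$ differ. We use the following theorem of Blass (1981).

> For every finite Borel coloring of the $m$-element subsets of $\{0,1\}^{\mathbb N}$, there is a nonempty perfect set $P$ such that, for each $m$-element subset of $P$, the numbers $\Delta_1,\dots,\Delta_{m-1}$ are distinct and the color depends only on their relative order.

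**Lemma 20.** *Let $A_1\times\dots\times A_n$ be a box of Cantor sets, and let $\chi(x,u)\in\{0,1\}$ be a Borel function of a transversal $x$ and a point $u\in\bigcup_iA_i$. There are linearly ordered Cantor sets $A_i'\subseteq A_i$ such that, for $x\in\prod_jA_j'$ and $u\in A_i'\setminus\{x_i\}$, the value $\chi(x,u)$ depends only on $i$ and on whether $u<x_i$.*

*Proof.* Fix homeomorphisms $\phi_i:\{0,1\}^{\mathbb N}\to A_i$. Given $z_1<\dots<z_{n+1}$, $i\in[n]$ and $j\in\{i,i+1\}$, let $z'$ be the increasing tuple left after deleting $z_j$, and record
$$\chi\big((\phi_1(z_1'),\dots,\phi_n(z_n')),\ \phi_i(z_j)\big).$$
Color the set by these $2n$ bits, and take $P$ from Blass's theorem.

Choose $n$ distinct prefixes of elements of $P$, all of the same length $p$. Let $P_1<\dots<P_n$ be the corresponding portions of $P$. Consider a set with two points from $P_i$ and one from each other portion. The value $\Delta_i$ lies beyond position $p$, and all the other values are determined by the prefixes. The color therefore depends only on $i$. The sets $A_i'=\phi_i(P_i)$ have the required property. ∎

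*Proof of Theorem 10.* Suppose $d_c=\infty$. Take a box distribution on $2n$ shattered clusters, and a target constant on each cluster. A concept that agrees with the target exactly on the occupied clusters is consistent and has error at least $1/2$.

Suppose $d_o=\infty$. Take $f$ and a box as in Definition 9, with $k\ge n^2$, and use a box distribution. With probability at least $1/2$, the sample points lie in distinct sides and so extend to a transversal. The associated concept is consistent and has error one. Thus both conditions are necessary.

Conversely, suppose $d=d_c<\infty$ and $\mathcal C$ is not consistently learnable. We fix $k$ and show that $d_o\ge k$. There are $\varepsilon,\delta>0$ such that, for arbitrarily large $n$, some $f$ and $\mu$ satisfy
$$\mu^n\{x:\exists g\in\mathcal C,\ g(x)=f(x),\ \mu(g\triangle f)>\varepsilon\}>\delta. \tag{3}$$
Let $\mathcal C_0$ be an enumerated countable $L^1(\mu)$-dense subclass, with $N$ as in Lemma 18. Apply (1) and Markov's inequality to $\{b\triangle f:b\in\mathcal C_0\}$. If $n$ is large enough in terms of $d,k,\varepsilon,\delta$, then with probability at least $1-\delta$,
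$$\text{every }b\in\mathcal C_0\text{ with }\mu(b\triangle f)\ge\varepsilon/2\text{ differs from }f\text{ on at least }k+d\text{ sample points}. \tag{4}$$
Hence there is a Borel set $F\subseteq(\mathcal X\setminus N)^n$ of positive measure on which both (4) and the event in (3) hold.

By the Jankov–von Neumann theorem, after removing a null set from $F$, we can choose a concept $g_x$ as in (3) so that its parameter is Borel in $x\in F$. For $j\ge1$, let $b_{x,j}$ be the first member of $\mathcal C_0$ with $\mu(b_{x,j}\triangle g_x)\le2^{-j}\varepsilon$. By the Borel–Cantelli lemma and Fubini's theorem, the set
$$Z=\{(x,u)\in F\times\mathcal X:\ b_{x,j}(u)\ne g_x(u)\text{ for infinitely many }j\}$$
is $\mu^{n+1}$-null.

Each $b_{x,j}$ is at distance at least $\varepsilon/2$ from $f$. So, by (4), each $x\in F$ has a set $I\subseteq[n]$ of size $k+d$ such that infinitely many $b_{x,j}$ differ from $f$ at every $x_i$ with $i\in I$. Passing to a Borel subset of positive measure, we may assume that one $I$ works throughout $F$.

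Lemma 17, applied to $F$ and $Z$, now gives a box $A_1\times\dots\times A_n\subseteq F$ with the following property.

> $(*)$ For every transversal $x$ and every finite $U\subseteq\bigcup_iA_i\setminus\{x_1,\dots,x_n\}$, some $b\in\mathcal C_0$ agrees with $g_x$ on $U$ and differs from $f$ at every $x_i$ with $i\in I$.

Shrink the box by Lemma 20, with $\chi(x,u)=\mathbf 1[g_x(u)=f(u)]$. This preserves $(*)$. Let $B$ be the set of $i\in I$ for which $\chi$ equals $1$ in at least one of the cases $u<x_i$ and $u>x_i$. For each $i\in B$, choose distinct $u_i,v_i\in A_i$, ordered so that $g_x(u_i)=f(u_i)$ whenever $x_i=v_i$.

Given $J\subseteq B$, take a transversal with $x_i=v_i$ for $i\in J$ and $x_i=u_i$ for $i\in B\setminus J$. Apply $(*)$ with $U=\{u_i:i\in J\}$. For $i\in B$, the resulting $b$ agrees with $f$ at $u_i$ exactly when $i\in J$. Thus $\mathcal C_0$ shatters $\{u_i:i\in B\}$. These points lie outside $N$, so $|B|\le d$.

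For every $i\in I\setminus B$ and every transversal $x$, the concept $g_x$ agrees with $f$ on $A_i$ only at $x_i$. Fixing the other coordinates arbitrarily, these sides show that $d_o\ge|I\setminus B|\ge k$. ∎

## Appendix D. Proofs Related to Section 5: Measurable Rules

*Proof of Theorem 12(a).* Let $d=d_w$, and let $w$ be a witness of order $d+1$. For a finite $A\subseteq\mathcal X$, let $V(A)$ be the set of labelings $v:A\to\{0,1\}$ such that $v(z)\ne w(z)$ for every tuple $z$ of $d+1$ distinct points of $A$. Then $V(A)$ has VC dimension at most $d$. By Lemma 5, almost surely the sample points are distinct and $f|_A\in V(A)$ for every subset $A$ of the sample.

Join two members of $V(A)$ when they differ at exactly one point. Haussler et al. (1994) proved that, for a class of VC dimension at most $d$, this graph has an orientation with all out-degrees at most $d$. Use a Borel linear order of $\mathcal X$ to identify $V(A)$ with a subset of $\{0,1\}^{|A|}$, and fix such an orientation for each possible subset.

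Given labeled points and a test point, all distinct, let $A$ be the set of all of them. If exactly one member of $V(A)$ extends the given labels, predict according to it. If two do, predict according to the head of the edge between them. In every other case, including repeated points, predict $0$.

This predictor is measurable and symmetric in the labeled points. When $f|_A\in V(A)$, at most $d$ points of $A$ are mispredicted from the others.

To obtain high confidence we use the argument of Aden-Ali et al. (2023). Put $m=\lfloor n/2\rfloor$. For $m<t\le2m$, let $h_t$ be the predictor trained on the first $t-1$ examples. Let $r_t=\mu(h_t\triangle f)$ and $\xi_t=\mathbf 1[h_t(x_t)\ne f(x_t)]$.

Condition on the unordered set $\{x_1,\dots,x_t\}$ and on $x_{t+1},\dots,x_{2m}$. This determines $\xi_s$ for $s>t$, and leaves $x_t$ uniform in the set. So $\xi_t$ has conditional mean at most $d/t$. Applying this for $t=m+1,\dots,2m$ in turn gives
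$$\mathbb E\exp\Big(\sum_t\xi_t\Big)\le\prod_t\Big(1+\frac{(e-1)d}t\Big)\le e^{(e-1)d}.$$
With $a=1-e^{-1}$, we also have $\mathbb E[e^{-\xi_t}\mid x_1,\dots,x_{t-1}]=1-ar_t\le e^{-ar_t}$. Hence $\mathbb E\exp\sum_t(ar_t-\xi_t)\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb E\exp\Big(\frac a2\sum_tr_t\Big)\le e^{(e-1)d/2}.$$
Markov's inequality shows that, with probability at least $1-\delta$,
$$\sum_tr_t\le ed+(2/a)\ln(1/\delta)\le3d+4\ln(1/\delta).$$
The rule returns the majority vote of the $h_t$, whose error is at most $\frac2m\sum_tr_t$. ∎

*Proof of Theorem 12(b).* Let $L$ be the rule. Its expected error is at most $1/4$. Put $k=n(n+1)+1$. For $x\in\mathcal X^k$ and $y\in\{0,1\}^k$, let $\psi(x,y)$ be the fraction of injections $\iota:[n+1]\to[k]$ for which
$$L\big((x_{\iota(j)},y_{\iota(j)})_{j\le n}\big)(x_{\iota(n+1)})\ne y_{\iota(n+1)} .$$
The average of $\psi(x,y)$ over $y$ is $1/2$. Let $w(x)$ be the first $y$ with $\psi(x,y)\ge1/2$. This map is universally measurable.

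Suppose some $f\in\mathcal C$ satisfies $f(x)=w(x)$ throughout a box, and let $\mu=\frac1k\sum_i\mu_i$ be a box distribution for it. Draw $n$ training points and one test point. With probability at least $1-\binom{n+1}2/k>1/2$, they lie in distinct sides.

Conditionally on this event, they have the law of $(x_{\iota(j)})_{j\le n+1}$, where $x\sim\prod_i\mu_i$ and $\iota$ is an independent uniform injection. The conditional probability of a mistake is thus $\mathbb E\,\psi(x,f(x))\ge1/2$. So the expected error exceeds $1/4$, a contradiction. Therefore $w$ is a witness of order $k$. ∎

*Proof of Proposition 14.* Let $R=\mathbb F_2[[z]]$, with the measure that makes the coefficients independent uniform bits. Let $\mathcal X=[k]\times R\times R$. For $J\subseteq[k]$ and $a\in R^k$, define $c(J,a)\in R$ by listing its coefficients as follows: the $k$ indicator bits of $J$, then the degree-zero coefficients of $a_1,\dots,a_k$, then their degree-one coefficients, and so on. The concepts are
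$$f_{J,a}=\{(i,\ t,\ a_i+c(J,a)t):\ i\in J,\ t\in R\}.$$

Since $R$ is an integral domain, two distinct positive examples with the same first coordinate determine $c(J,a)$, and hence the target. The rule returns this concept if it sees such a pair, and returns $\emptyset$ otherwise. This suffices when the target has measure at most $1/8$.

Otherwise, $O(\sqrt k)$ examples contain at least $r=\lceil3\sqrt k\rceil+1$ positive ones with probability at least $15/16$. These are almost surely distinct. For any distribution on $[k]$, the probability that $r$ independent draws are all different is at most $e^{-r(r-1)/(2k)}<1/16$. This proves the learning guarantee.

Now fix $J$, draw $a,t\in R^k$ independently and uniformly, and put $x_i=(i,t_i,a_i+c(J,a)t_i)$ for all $i\in[k]$. The degree-$j$ coefficient of $c(J,a)t_i$ involves only coefficients of $a$ of degree less than $j$. Hence $x$ has the uniform law $\lambda$ on $\prod_i(\{i\}\times R^2)$, whatever $J$ is.

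Conditionally on $a$, the coordinates of $x$ are independent and non-atomic, and $f_{J,a}(x)=\mathbf 1_J$. If $w$ were a witness of order $k$, Lemma 5 would give $\lambda\{x:w(x)=\mathbf 1_J\}=0$ for every $J$. This is impossible, so $d_w\ge k$. ∎

## Appendix E. Proofs Related to Section 6: Independence

### E.1 Proof of Theorem 15

Let $\theta$ be uniform on $(0,\pi)$. Let $\lambda$ be the law of $(\cos\theta,\xi)$, where $\xi$ is an independent standard Gaussian. Every polynomial graph is $\lambda$-null.

Let $T_j$ be the Chebyshev polynomial with $T_j(\cos\theta)=\cos j\theta$. For $a\in\mathbb R^m$, put $p_a=\sqrt{2/m}\sum_{j=1}^ma_jT_j$, and let $\nu_a$ be the law of $(\cos\theta,p_a(\cos\theta))$. This is a non-atomic measure on the graph of $p_a$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$.

**Lemma 21.** *For fixed $n$, the mixture $\int\nu_a^n\,\gamma(da)$ converges to $\lambda^n$ in total variation as $m\to\infty$.*

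*Proof.* Given distinct $\theta_1,\dots,\theta_n\in(0,\pi)$, the values $p_a(\cos\theta_i)$ form a centered Gaussian vector with covariances
$$\frac1m\sum_{j=1}^m\big[\cos j(\theta_i-\theta_l)+\cos j(\theta_i+\theta_l)\big].$$
For $\varphi\notin2\pi\mathbb Z$, the sums $\sum_{j\le m}\cos j\varphi$ are bounded in $m$. The covariance matrix therefore tends to the identity. By Scheffé's lemma, the conditional law tends to the standard Gaussian in total variation. Dominated convergence over the angles completes the proof. ∎

The next lemma is a variant of the strong Fubini theorems of Freiling (1986) and Shipman (1990). It assumes no joint measurability.

**Lemma 22.** *Assume $\mathrm{non}(\mathcal N)<\mathrm{cov}(\mathcal N)$. For each $a\in\mathbb R^m$, let $u_a,v_a:\mathbb R^m\to[0,1]$ be Borel functions with $\gamma$-integrals at least $3/4$. Then $u_a(b)+v_b(a)>1$ for some $a,b$.*

*Proof.* The space $((\mathbb R^m)^{\mathbb N},\gamma^{\mathbb N})$ is isomorphic to the unit interval with Lebesgue measure. It therefore has a non-null subset $Y$ of cardinality $\mathrm{non}(\mathcal N)$. For each $(a_j)\in Y$, the strong law for independent bounded variables gives
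$$\liminf_{M\to\infty}\frac1M\sum_{j\le M}u_{a_j}(b_j)\ge\frac34 \tag{5}$$
for almost every $(b_j)$. Since $|Y|<\mathrm{cov}(\mathcal N)$, one sequence $(b_j)$ satisfies (5) for all members of $Y$.

For this sequence, the strong law also gives
$$\liminf_{M\to\infty}\frac1M\sum_{j\le M}v_{b_j}(a_j)\ge\frac34$$
for almost every $(a_j)$, and hence for some member of $Y$. Adding the two inequalities shows that $u_{a_j}(b_j)+v_{b_j}(a_j)>1$ for some $j$. ∎

*Proof of Theorem 15.* Suppose $L$ learns $\mathcal C_{\rm poly}$. Fix $n$ such that, for every target and every non-atomic distribution, its error exceeds $1/8$ with outer probability at most $1/8$. Choose $m$ so that the total variation distance in Lemma 21 is at most $1/8$.

For probability measures $\alpha,\beta$ on $\mathbb R^2$, let
$$Q(\alpha,\beta)=\big(\tfrac12\alpha\times\delta_1+\tfrac12\beta\times\delta_0\big)^n.$$
This law is obtained from $\beta^n$ by treating each point independently: with equal probabilities, we either label it $0$ or replace it by a draw from $\alpha$ labeled $1$. This operation cannot increase total variation. Hence
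$$\Big\|\int Q(\alpha,\nu_b)\,\gamma(db)-Q(\alpha,\lambda)\Big\|_{\rm TV}\le\frac18, \tag{6}$$
and the same holds with the two arguments of $Q$ exchanged.

Let $W$ be the set of labeled samples $S$ for which $L(S)$ has outer $\lambda$-measure less than $1/2$. Consider the distribution $\frac12(\nu_a+\lambda)$.

- If the target is the graph of $p_a$, the labeled sample has law $Q(\nu_a,\lambda)$, and error at most $1/8$ implies $S\in W$.
- If the target is the complement of this graph, the labeled sample has law $Q(\lambda,\nu_a)$, and error at most $1/8$ implies $S\notin W$.

Thus, for each $a$, there are Borel sets $G_a\subseteq W$ and $G_a'\subseteq W^c$ with
$$Q(\nu_a,\lambda)(G_a)\ge\tfrac78,\qquad Q(\lambda,\nu_a)(G'_a)\ge\tfrac78. \tag{7}$$

If $L$ is measurable, then $W$ is universally measurable. Averaging (7) over $a$, with $W$ and $W^c$ in place of $G_a$ and $G_a'$, and using (6), we find that $Q(\lambda,\lambda)$ gives both $W$ and $W^c$ measure at least $3/4$. This contradiction proves the first claim.

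For an arbitrary $L$, put
$$u_a(b)=Q(\nu_a,\nu_b)(G_a),\qquad v_b(a)=Q(\nu_a,\nu_b)(G_b').$$
For each fixed subscript these functions are Borel. By (6) and (7), their integrals are at least $3/4$. But $G_a$ and $G_b'$ are disjoint, so $u_a(b)+v_b(a)\le1$ for all $a,b$. If $\mathrm{non}(\mathcal N)<\mathrm{cov}(\mathcal N)$, this contradicts Lemma 22. ∎

### E.2 Proof of Theorem 16

*Proof of (a).* We use the lifting construction of von Neumann and Stone (1935). By the Continuum Hypothesis, we can write $\mathcal C=\{f_\alpha:\alpha<\omega_1\}$, with repetitions allowed. We construct sets $h_\alpha$, each differing from $f_\alpha$ on a countable set, so that every member of the Boolean algebra they generate is empty or uncountable. This condition holds initially and is preserved at limit stages.

At stage $\alpha$, let $\mathcal A$ be the countable algebra generated so far, and put
$$U=\bigcup\{A\in\mathcal A:A\setminus f_\alpha\text{ is countable}\},\qquad U'=\bigcup\{A\in\mathcal A:A\cap f_\alpha\text{ is countable}\}.$$
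A set from the first family meets a set from the second in a countable member of $\mathcal A$, which must be empty. So $U\cap U'=\emptyset$. Put $h_\alpha=(f_\alpha\cup U)\setminus U'$, which differs from $f_\alpha$ on a countable set.

For $A\in\mathcal A$, if $A\cap h_\alpha$ is countable, then $A\subseteq U'$ and the intersection is empty. Likewise, if $A\setminus h_\alpha$ is countable, then $A\subseteq U$ and the difference is empty. Every member of the enlarged algebra is a union of two sets of these forms, so the construction continues.

Suppose $\mathcal H=\{h_\alpha:\alpha<\omega_1\}$ shatters $k$ points. In the algebra generated by $2^k$ shattering sets, the atoms containing these points are nonempty, and hence uncountable. After removing countably many points, they become clusters shattered by $\mathcal C$. Thus $\mathrm{VC}(\mathcal H)\le d_c$.

Conversely, every core has VC dimension at least $d_c$: from each cluster, pick a point at which none of the finitely many shattering concepts has been changed. The Continuum Hypothesis implies Martin's Axiom, so Theorem 3 now gives the core conjecture. ∎

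*Proof of (b).* Any box with three sides has a transversal whose first two points have different components in the cubes $Q_k$. At most one concept contains two such points, so the patterns $110$ and $111$ cannot both occur. Hence $d_t\le2$, and Corollary 8 applies.

Suppose $2^{\aleph_0}\ge\aleph_\omega$, and let $\mathcal H$ be a core. We use the counting argument of Kuratowski (1951). Fix $k$, put $m=2^k$, and number the axes of $Q_k$ by $1,\dots,m$. For each axis-parallel line $\ell$, choose $h_\ell\in\mathcal H$ differing from $f_\ell$ on a countable set. Let
$$E_\ell=\{z\in\ell:\ (i,z)\in h_\ell\triangle f_\ell\text{ for some }i\in[k]\},$$
which is countable. Take sets $S_j\subseteq[0,1]$ with $|S_j|=\aleph_j$, for $j\in[m]$.

Choose $z_m,z_{m-1},\dots,z_1$ in this order. At step $j$, consider the lines in direction $j$ whose other coordinates lie in
$$S_1\times\dots\times S_{j-1}\times\{(z_{j+1},\dots,z_m)\}.$$
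Their sets $E_\ell$ contain at most $\aleph_{j-1}$ points in total. Choose $z_j\in S_j$ different from the $j$th coordinate of each of these points.

The resulting $z$ lies outside $E_\ell$ for each of the $m$ axis-parallel lines $\ell$ through it. For the line with direction indexed by $J$, this gives $h_\ell(i,z)=\mathbf 1[i\in J]$ for all $i\in[k]$. So $\mathcal H$ shatters $[k]\times\{z\}$. Since $k$ was arbitrary, $\mathrm{VC}(\mathcal H)=\infty$.

For the converse, we use an induction in the manner of Davies (1963). Consider an incidence structure with at most $\aleph_r$ points and lines, in which two lines share at most one point. We claim that countably many points can be deleted from each line so that every point remains on at most $r$ lines.

For $r=0$, delete everything. For the step from $r$ to $r+1$, write the structure as a continuous increasing union of sets $M_\alpha$ of size at most $\aleph_r$, with $M_0=\emptyset$. Choose them closed under taking the common point of two lines and the line through two points, whenever these exist.

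Apply the induction hypothesis within each layer $M_{\alpha+1}\setminus M_\alpha$. From each line of this layer, also delete its point in $M_\alpha$, if any; by closure there is at most one. A point of the layer then remains on at most $r$ lines of the same layer, at most one earlier line, and no later line. This proves the claim.

If $2^{\aleph_0}=\aleph_r$, apply the claim to the axis-parallel lines in the cubes $Q_k$. Replacing each $J\times\ell$ by $J\times\ell'$, where $\ell'$ is the reduced line, gives a core in which every point belongs to at most $r$ sets. Shattering $v\ge1$ points requires $2^{v-1}\le r$, so this core has finite VC dimension. ∎

Finally, suppose a concept may differ from its representative on any universally null set. Part (a) is unaffected, since Borel clusters are not universally null. For the negative direction, adding $\aleph_{\omega+1}$ random reals produces a set $S\subseteq[0,1]$ of that cardinality which meets every Lebesgue null set in a countable set (Bartoszyński and Judah, 1995). Each $E_\ell$ is null in its line, so the counting argument in (b) applies with all $S_j\subseteq S$. The conjecture is therefore independent under this reading too.

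## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

M. J. de Arruda Campos, G. Fernandes, and V. de Oliveira Rodrigues. A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC. arXiv:2608.30246, 2026.

T. Bartoszyński and H. Judah. *Set Theory: On the Structure of the Real Line*. A K Peters, 1995.

S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 1, 2019.

S. Ben-David, F. Mansouri, and A. Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.

A. Blass. A partition theorem for perfect sets. *Proceedings of the AMS*, 82, 1981.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

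O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

R. O. Davies. Covering the plane with denumerably many curves. *Journal of the London Mathematical Society*, 38, 1963.

V. Delle Rose, A. Kozachinskiy, C. Rojas, and T. Steifer. Find a witness or shatter: the landscape of computable PAC learning. *COLT*, 2023.

R. M. Dudley. *Uniform Central Limit Theorems*. Cambridge University Press, 1999.

M. Durst and R. M. Dudley. Empirical processes, Vapnik–Chervonenkis classes and Poisson processes. *Probability and Mathematical Statistics*, 1, 1980.

H. G. Eggleston. Two measure properties of Cartesian product sets. *Quarterly Journal of Mathematics*, 5, 1954.

C. Freiling. Axioms of symmetry: throwing darts at the real number line. *Journal of Symbolic Logic*, 51, 1986.

S. Hanneke. Activized learning: transforming passive to active with improved label complexity. *Journal of Machine Learning Research*, 13, 2012.

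D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115, 1994.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

K. Kuratowski. Sur une caractérisation des alephs. *Fundamenta Mathematicae*, 38, 1951.

J. Mycielski. Algebraic independence and measure. *Fundamenta Mathematicae*, 61, 1967.

J. von Neumann and M. H. Stone. The determination of representative elements in the residual classes of a Boolean algebra. *Fundamenta Mathematicae*, 25, 1935.

V. Pestov. PAC learnability under non-atomic measures: a problem by Vidyasagar. *Theoretical Computer Science*, 473, 2013. arXiv:1105.5669.

J. Shipman. Cardinal conditions for strong Fubini theorems. *Transactions of the AMS*, 321, 1990.

T. F. Sterkenburg. On characterizations of learnability with computable learners. *COLT*, 2022.

M. Talagrand. The Glivenko–Cantelli problem, ten years later. *Journal of Theoretical Probability*, 9, 1996.

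V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 16, 1971.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. Vidyasagar. *A Theory of Learning and Generalization*. Springer, 1997.
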